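# On the Limits of the Penalty Method for Coercive Bilevel Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We study the penalized problems $g+\epsilon f$ attached to a bilevel equilibrium problem in $\mathbb R^n$. For a continuous, strictly pseudomonotone upper bifunction $f$, we prove that they are solvable for every $\epsilon>0$ and every coercive pseudomonotone $g$ if and only if $f$ has no descending ray in the relative interior of the feasible set. The same condition characterizes convergence of the method. We then determine which sets of parameters can be unsolvable when $f$ and $g$ are merely coercive. If the recession cone of the feasible set has dimension at least two, these are exactly the $G_\delta$ sets with compact closure in $(0,\infty)$, and each occurs for smooth Lipschitz monotone variational inequalities. For affine monotone data on a polyhedron, the unsolvable set can have at least $2^{n-3}$ components. An application to Tikhonov regularization is given.

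## 1. Introduction

Fix a nonempty closed convex set $C\subset\mathbb R^n$. We call $h:C\times C\to\mathbb R$ *admissible* if $h(x,x)=0$, $h(\cdot,y)$ is upper semicontinuous, and $h(x,\cdot)$ is lower semicontinuous and convex, for all $x,y\in C$. All bifunctions below are admissible. We write $\mathrm{SOL}(h)$ for the solution set of the equilibrium problem

$$\text{find } x\in C \text{ such that } h(x,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

Given an upper bifunction $f$ and a lower bifunction $g$, put $S_g=\mathrm{SOL}(g)$. The bilevel problem is

$$\text{find } \bar x\in S_g \text{ such that } f(\bar x,y)\ge 0,\quad \forall y\in S_g. \tag{1.2}$$

The penalty method replaces (1.2) by (1.1) with $h=f_\epsilon:=g+\epsilon f$. A *penalty sequence* is a sequence $x_k\in\mathrm{SOL}(f_{\epsilon_k})$ with $\epsilon_k>0$ and $\epsilon_k\to0$. The parameters at which the method is undefined form the set

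$$N(f,g):=\{\epsilon>0:\ \mathrm{SOL}(f_\epsilon)=\emptyset\}. \tag{1.3}$$

Dinh and Muu [1, Theorem 2.9] proved that if $f$ is strongly monotone and $g$ is pseudomonotone and coercive, then $N(f,g)$ is empty and all penalty sequences converge to the solution of (1.2). They also observed that a sum of coercive pseudomonotone bifunctions need not be coercive [1, Remark 2.7 and Example 2.8]. In their example, however, the origin solves every penalized problem. This leaves two questions. How far can strong monotonicity be weakened? And what can $N(f,g)$ be when $f$ is only coercive?

Sufficient conditions for regularized problems to be solvable appear in [2–5]. In particular, Alleche, Rădulescu and Sebaoui [5] admit strictly pseudomonotone regularizers. For monotone operators, the Brézis–Haraux theory [6] gives further sufficient conditions, and the classical example of two opposite rotations produces a single unsolvable parameter. Recession criteria for one pseudomonotone problem are developed in [7–9], but $f_\epsilon$ need not be pseudomonotone. Recent work on hierarchical problems, such as [10, 11], uses the same regularization and concentrates on algorithms and rates. We know of no earlier exact answer to either question.

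Section 2 answers the first question for continuous, strictly pseudomonotone $f$. Section 3 answers the second on every feasible set whose recession cone has dimension at least two. For instance, there is a smooth, Lipschitz, monotone and coercive pair on $\mathbb R^2$ whose penalized problem, for $\epsilon\in[1,2]$, is solvable exactly when $\epsilon$ is rational. That section also gives an exponential lower bound for affine data. Section 4 treats Tikhonov regularization, where $g$ need not be coercive.

## 2. Descending Rays and the Penalty Method

We denote by $\operatorname{ri}C$ the relative interior of $C$, by $C^\infty$ its recession cone, and by $B_k$ the closed ball of radius $k$ about the origin. Recall that $\operatorname{ri}C+C^\infty\subset\operatorname{ri}C$.

*Definition 2.1.* A bifunction $h$ is

- (a) *monotone* if $h(x,y)+h(y,x)\le0$ for all $x,y\in C$, and *strictly monotone* if the inequality is strict for $x\ne y$;
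- (b) *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$, or equivalently, if $h(x,y)>0$ implies $h(y,x)<0$;
- (c) *strictly pseudomonotone* if $h(x,y)\ge0$ and $x\neq y$ imply $h(y,x)<0$;
- (d) *coercive at* $y_0\in C$ if $h(x,y_0)<0$ for all $x\in C$ outside a compact set, and *coercive* if this holds for some $y_0$.

An operator $H$ *generates* the bifunction $\langle H(x),y-x\rangle$. We use two known facts.

**Theorem 2.2** (see [1, Theorem 2.3 and the first part of Theorem 2.9]).

- (i) *If $C$ is compact or $h$ is coercive, then $\mathrm{SOL}(h)\neq\emptyset$.*
- (ii) *If $f$ and $g$ are pseudomonotone, every cluster point of a penalty sequence solves (1.2).*

By (i), problem (1.1) restricted to $C\cap B_k$ has a solution for all large $k$. If that solution has norm less than $k$, convexity shows that it belongs to $\mathrm{SOL}(h)$. Thus, when $\mathrm{SOL}(h)=\emptyset$, there are points $x_k\in C$ with

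$$\|x_k\|=k,\qquad h(x_k,y)\ge0,\quad\forall y\in C\cap B_k. \tag{2.1}$$

*Definition 2.3.* Let $z\in C$ and $u\in C^\infty\setminus\{0\}$, and write $z_\tau=z+\tau u$. The ray $(z,u)$ is *descending* for $h$ if

$$h(z_a,z_b)\le0\quad\text{whenever }0\le a<b. \tag{2.2}$$

If $H$ generates $h$, this says that $\langle H(z_\tau),u\rangle\le0$ for all $\tau\ge0$.

**Lemma 2.4.** *Let $h$ be pseudomonotone.*

- (i) *If $x,w\in C$, $y$ lies strictly between them, and $h(y,x)<0$, then $h(y,w)>0$ and $h(w,y)<0$.*
- (ii) *If $(z,u)$ is not descending, then $h(z_\tau,z_\tau+u)>0$ for all large $\tau$.*
- (iii) *If $(z,u)$ is not descending and $c\in C$, then $((1-\delta)z+\delta c,u)$ is not descending for all small $\delta>0$.*
- (iv) *Let $x_k\in C$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u$. If $x\in\operatorname{ri}C$ and $h(x,x+u)>0$, then $h(x_k,x)<0$ for all large $k$.*

*Proof.* (i) For some $\theta\in(0,1)$, convexity gives $0=h(y,y)\le\theta h(y,x)+(1-\theta)h(y,w)$. Hence $h(y,w)>0$, and then $h(w,y)<0$.

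(ii) Choose $a<b$ with $h(z_a,z_b)>0$, so that $h(z_b,z_a)<0$. For $\tau>b$, two applications of (i) give $h(z_\tau,z_b)<0$ and $h(z_\tau,z_{\tau+1})>0$.

(iii) Keep these $a,b$ and put $z^\delta=(1-\delta)z+\delta c$. By convexity,

$$h(z^\delta+bu,z^\delta+au)\le(1-\delta)h(z^\delta+bu,z_a)+\delta h(z^\delta+bu,c+au).$$

By upper semicontinuity, the right side is negative for small $\delta$. Now apply (i).

(iv) The points $x+(x_k-x)/\|x_k\|$ eventually lie on $[x,x_k]$. They tend to $x+u\in\operatorname{ri}C$, where the convex function $h(x,\cdot)$ is continuous and positive. Since $h(x,x)=0$, convexity gives $h(x,x_k)>0$ for large $k$, and so $h(x_k,x)<0$. $\square$

The next proposition shows that a single descending ray from a relative interior point forces descent on a whole half-space.

**Proposition 2.5.** *Let $f$ be continuous and strictly pseudomonotone, and let $(z,u)$ be descending for $f$, with $z\in\operatorname{ri}C$ and $\|u\|=1$. Suppose that*

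$$P:=\{x\in C: f(x,x+u)\ge0\}$$

*is nonempty. Then there is a unit vector $q$, parallel to the affine hull of $C$, such that*

$$\langle q,u\rangle=0,\qquad \langle q,x-z\rangle\le0,\quad\forall x\in P. \tag{2.3}$$

*If $f$ is also monotone, there is $\kappa>0$ such that*

$$f(x,x+u)\le\kappa\langle q,z-x\rangle,\quad\forall x\in C. \tag{2.4}$$

*Proof.* Let $U=\{x\in\operatorname{ri}C:f(x,x+u)>0\}$. If $x\in P$, then $f(x+u,x)<0$, so $(x,u)$ is not descending by Lemma 2.4(i). Parts (iii) and (ii) of that lemma give

$$(1-\delta)x+\delta z+\tau u\in U\quad\text{for some }\delta\in(0,1),\ \tau\ge0. \tag{2.5}$$

In particular, $U\ne\emptyset$.

Since $z_k=z+ku\in\operatorname{ri}C$, the function $f(z_k,\cdot)$ has a subgradient $p_k$ at $z_k$ that is parallel to the affine hull of $C$. We have $\langle p_k,u\rangle\le f(z_k,z_{k+1})\le0$. For $x\in U$ and large $k$, Lemma 2.4(iv) gives $\langle p_k,x-z_k\rangle\le f(z_k,x)<0$. Hence

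$$\langle p_k,x-z\rangle<k\langle p_k,u\rangle\le0. \tag{2.6}$$

Thus $p_k\ne0$ for large $k$, and along a subsequence $p_k/\|p_k\|\to q$. Dividing (2.6) by $k\|p_k\|$ yields $\langle q,u\rangle=0$. Dividing it by $\|p_k\|$ yields $\langle q,x-z\rangle\le0$ on $U$. Together with (2.5), this proves (2.3).

If $f$ is monotone, then for every $x\in C$,

$$f\Big(x,x+\frac{z_k-x}{k}\Big)\le\frac{f(x,z_k)}k\le-\frac{f(z_k,x)}k\le\frac{\langle p_k,z_k-x\rangle}k\le\frac{\langle p_k,z-x\rangle}k.$$

The left side tends to $f(x,x+u)$. Taking $x=z+\rho q\in C$ with small $\rho>0$ shows that $\|p_k\|/k$ is bounded along our subsequence. Any cluster value $\kappa$ along it satisfies (2.4), and $\kappa>0$ because $U\neq\emptyset$. $\square$

**Theorem 2.6.** *For a continuous, strictly pseudomonotone bifunction $f$, the following are equivalent:*

- (a) *no descending ray of $f$ starts in $\operatorname{ri}C$;*
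- (b) *$N(f,g)=\emptyset$ for every coercive pseudomonotone $g$;*
- (c) *for every coercive pseudomonotone $g$, all penalty sequences are bounded.*

*If they hold, then for every such $g$ problem (1.2) has a unique solution, and all penalty sequences converge to it. If they fail, counterexamples to (b) and (c) can be generated by $C^\infty$ operators.*

*Proof.* Assume (a), and let $g$ be pseudomonotone and coercive at $y_0$. Consider any sequence $x_k\in C$ with $\|x_k\|\to\infty$, and pass to a subsequence with $x_k/\|x_k\|\to u\in C^\infty$.

By coercivity and Lemma 2.4(i), the ray $(y_0,u)$ is not descending for $g$. By Lemma 2.4(iii), neither is $(z,u)$ for some $z\in\operatorname{ri}C$. By (a), this ray is not descending for $f$ either. Lemma 2.4(ii) then provides a point $x\in\operatorname{ri}C$ with both $g(x,x+u)>0$ and $f(x,x+u)>0$. Lemma 2.4(iv) gives

$$g(x_k,x)<0,\qquad f(x_k,x)<0\quad\text{for all large }k.$$

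This excludes unbounded penalty sequences, and it excludes (2.1) for $h=f_\epsilon$. Hence (b) and (c) hold. Strict pseudomonotonicity allows at most one solution of (1.2), so Theorem 2.2(ii) gives existence and convergence.

Now let $(z,u)$ be descending for $f$, with $z\in\operatorname{ri}C$ and $\|u\|=1$, and define $P$ as in Proposition 2.5. If $P=\emptyset$, set $y_0=z$ and $F_0(x)=x-y_0$. Otherwise take $q$ from that proposition, choose $\rho>0$ with $y_0:=z+2\rho q\in C$, and set

$$F_0(x)=\langle q,x-y_0\rangle u-\langle u,x-y_0\rangle q+\rho\,\frac{x-y_0}{\sqrt{1+\|x-y_0\|^2}}. \tag{2.7}$$

This is a skew affine map plus the gradient of a strictly convex function, and it satisfies

$$\langle F_0(x),u\rangle\le\langle q,x-z\rangle-\rho. \tag{2.8}$$

In both cases $F_0$ is smooth and monotone, $\langle F_0(x),y_0-x\rangle<0$ for $x\ne y_0$, and $\langle F_0(x),u\rangle<0$ on $P$.

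At each $x\in C$, at least one of the continuous functions $\langle F_0(x),u\rangle$ and $f(x,x+u)$ is therefore negative. Consequently the inequality

$$\phi(x)\langle F_0(x),u\rangle+f(x,x+u)<0 \tag{2.9}$$

holds locally on $C$ with a positive constant $\phi$. A partition of unity gives a positive $\phi\in C^\infty(\mathbb R^n)$ for which it holds on all of $C$. The bifunction $g$ generated by $\phi F_0$ is pseudomonotone and coercive. By (2.9), $1\in N(f,g)$, so (b) fails.

To disprove (c), let $k>\|y_0\|$ be an integer and put

$$\lambda_k(x)=\min\{1,\max\{0,k+1-\|x\|\}\}.$$

The bifunction $g(x,y)+\lambda_k(x)f(x,y)$ is admissible and coercive, so it has an equilibrium $x_k$. We have $\lambda_k(x_k)\ne1$ because $1\in N(f,g)$. Hence $\|x_k\|>k$ and $g(x_k,y_0)<0$, which forces $\lambda_k(x_k)\ne0$. Thus $k<\|x_k\|<k+1$.

Given any positive sequence $\epsilon_k\to0$, choose a positive smooth function $\omega$ with $\omega(x_k)=\epsilon_k/\lambda_k(x_k)$. Then $\tilde g(x,y)=\omega(x)g(x,y)$ is pseudomonotone and coercive, and $x_k\in\mathrm{SOL}(\tilde g+\epsilon_kf)$. So (c) fails. $\square$

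*Remark 2.7.* By Lemma 2.4(i), a descending ray satisfies $f(z_\tau,z)\ge0$ for all $\tau$. Hence none starts at a point where $f$ is coercive. A strongly monotone bifunction is coercive at every point [1, Proposition 2.4], and so it satisfies (a).

*Remark 2.8.* Let $f$ be continuous and strictly monotone, with $\mathrm{SOL}(f)\ne\emptyset$. Then $P\supset\mathrm{SOL}(f)$ is nonempty. If (a) fails, (2.4) and (2.8) allow $\phi\equiv\kappa$ in (2.9). Thus (b) already fails for a lower problem generated by a strictly monotone Lipschitz operator.

If such an $f$ is generated by $G$, then $\|p_k\|\le\|G(z_k)\|$ in the proof of Proposition 2.5. Since $\kappa>0$, condition (a) holds whenever $\|G(x)\|=o(\|x\|)$ at infinity. The next example shows that $o$ cannot be replaced by $O$.

*Example 2.9.* Let $C=\mathbb R^2$, $Jx=(-x_2,x_1)$ and $G(x)=Jx+x/\sqrt{1+\|x\|^2}$. The generated bifunction is strictly monotone and coercive at the origin. The ray from $(0,1)$ in the direction $e_1=(1,0)$ is descending, so both (b) and (c) fail.

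## 3. Unsolvable Penalty Parameters

We first find the restrictions on $N(f,g)$. The following lemma is a version of the recession criteria in [7–9].

**Lemma 3.1.** *Let $h$ be pseudomonotone. If $\mathrm{SOL}(h)=\emptyset$, there is a unit vector $u\in C^\infty$ with*

$$h(x,x+u)\le0,\quad\forall x\in\operatorname{ri}C. \tag{3.1}$$

*The converse holds if $h$ is strictly pseudomonotone.*

*Proof.* Take $x_k$ as in (2.1). By Lemma 2.4(iv), any cluster point $u$ of $x_k/k$ satisfies (3.1).

Conversely, let $h$ be strictly pseudomonotone, $\bar x\in\mathrm{SOL}(h)$ and $u\in C^\infty\setminus\{0\}$. Then $h(\bar x+u,\bar x)<0$. Parts (i), (iii) and (ii) of Lemma 2.4, in this order, show that (3.1) fails. $\square$

**Proposition 3.2.** *Let $f$ and $g$ be coercive.*

- (i) *$N(f,g)$ is a $G_\delta$ set contained in a compact subinterval of $(0,\infty)$.*
- (ii) *If $f,g$ are monotone and one of them is strictly monotone, then $N(f,g)$ is compact. If moreover $\dim C^\infty\le1$, it is a union of at most two intervals.*

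*Proof.* (i) By upper semicontinuity, the set of $\epsilon>0$ for which $\mathrm{SOL}(f_\epsilon)$ meets $B_k$ is closed in $(0,\infty)$. Hence $N(f,g)$ is a countable intersection of open sets.

Let $g$ be coercive at $y_0$, and fix a large $k>\|y_0\|$. On the compact set $\{x\in C:\|x\|=k\}$, the function $g(\cdot,y_0)$ is bounded above by a negative constant, and $f(\cdot,y_0)$ is bounded above. For small $\epsilon$, a solution of the penalized problem on $C\cap B_k$ therefore has norm less than $k$, and so $\epsilon\notin N(f,g)$. Exchanging $f$ and $g$ handles large $\epsilon$.

(ii) Each $f_\epsilon$ is strictly monotone. By Lemma 3.1, $\epsilon\in N(f,g)$ if and only if some unit vector $u\in C^\infty$ satisfies

$$g(x,x+u)+\epsilon f(x,x+u)\le0,\quad\forall x\in\operatorname{ri}C.$$

By lower semicontinuity, this condition is closed in $(\epsilon,u)$, which together with (i) gives compactness. For fixed $u$ it defines an interval. If $\dim C^\infty\le1$, there are at most two choices of $u$. $\square$

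When $\dim C^\infty\ge2$, there are no other restrictions. The construction starts from the determinant $x_1y_2-x_2y_1$ used in [1, Example 2.8]. We weight it by the slope $x_2/x_1$, so that each value of $\epsilon$ is assigned its own ray.

On the half-plane $x_1>0$, write $t=x_1$ and $s=x_2/x_1$. For a smooth function $\psi(t,s)$ and $J$ as in Example 2.9, put

$$F_\psi(x)=sJx+\psi(t,s)e_1. \tag{3.2}$$

**Lemma 3.3.** *The Jacobian of $F_\psi$ is positive semidefinite wherever*

$$\psi_s^2\le4t^2\psi_t. \tag{3.3}$$

*Moreover, for every real $\epsilon$,*

$$\langle F_\psi(x)-\epsilon Jx,(1,\epsilon)\rangle=-t(s-\epsilon)^2+\psi(t,s). \tag{3.4}$$

*Proof.* For $v\in\mathbb R^2$, let $w=v_2-sv_1$. Then $\langle Jx,v\rangle=tw$, which gives (3.4). The derivative of $s$ along $v$ is $w/t$, and $\langle Jv,v\rangle=0$. Therefore

$$\langle\nabla F_\psi(x)v,v\rangle=w^2+\frac{\psi_s}{t}v_1w+\psi_tv_1^2,$$

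which is nonnegative under (3.3). $\square$

**Lemma 3.4.** *Let $N$ be a $G_\delta$ subset of a bounded interval $(\alpha,\beta)$. There is a $C^\infty$ function $\psi\le0$ on $(0,\infty)\times\mathbb R$, bounded together with its first derivatives, such that*

- (i) *(3.3) holds for $t\ge1$;*
- (ii) *$\psi(t,s)=0$ for $s\notin(\alpha,\beta)$, and $\psi(t,\cdot)\to0$ uniformly as $t\to\infty$;*
- (iii) *if $s\in N$, then $\psi(t,s)<0$ for all $t$, and if $s\notin N$, then $\psi(t,s)=0$ for all large $t$.*

*Proof.* Write $\mathbb R\setminus N$ as an increasing union of closed sets $K_j$, $j\ge1$, each containing $\mathbb R\setminus(\alpha,\beta)$. Every closed subset of $\mathbb R$ is the zero set of a $C^\infty$ function. Let $r_j$ be such a function for $K_j$; it has compact support.

Let $\chi(\tau)=e^{\tau-1/\tau}$ for $\tau>0$ and $\chi(\tau)=0$ otherwise. Then $\chi$ is smooth and $\chi'\ge\chi\ge0$. Define

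$$\psi(t,s)=-\sum_{j\ge1}\eta_j\,\chi(j-t)\,r_j(s)^2. \tag{3.5}$$

Choose $\eta_j>0$ so small that the $j$th term has $C^j$ norm at most $2^{-j}$ on $t>0$, and that $\sum_j\eta_j\chi(j)\|r_j'\|_\infty^2\le1$. This gives the smoothness, the bounds and (ii).

We have $\psi(t,s)=0$ exactly when $s\in K_j$ for all $j>t$, which proves (iii). Finally, the Cauchy–Schwarz inequality gives

$$\psi_s^2\le4\Big(\sum_j\eta_j\chi(j-t)(r_j')^2\Big)\Big(\sum_j\eta_j\chi(j-t)r_j^2\Big)\le4\psi_t,$$

which proves (i). $\square$

**Theorem 3.5.** *Suppose that $\dim C^\infty\ge2$, and let $N$ be a $G_\delta$ set contained in a compact subinterval of $(0,\infty)$.*

- (A) *There are globally Lipschitz, monotone $C^\infty$ operators $F,G:\mathbb R^n\to\mathbb R^n$ such that $g(x,y)=\langle F(x),y-x\rangle$ and $f(x,y)=\langle G(x),y-x\rangle$ are coercive on $C$ and $N(f,g)=N$.*
- (B) *If $N$ is compact, $F$ and $G$ can in addition be chosen with positive definite Jacobians everywhere.*

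*Proof.* Choose $0<\alpha<\beta$ with $N\subset(\alpha,\beta)$. In case (A), take $\psi$ from Lemma 3.4 and set $\psi_\infty=0$ and $E=0$. In case (B), take a smooth function $r$ with $|r'|\le1$ and zero set $N\cup(\mathbb R\setminus(\alpha/2,2\beta))$, and set

$$\psi(t,s)=\frac{t}{1+t}\,r(s)^2,\qquad\psi_\infty=r^2,\qquad E(x)=-\Big(\frac1{1+e^{x_1}},\frac1{1+e^{x_2}}\Big).$$

In both cases $\psi$ and its first derivatives are bounded, (3.3) holds for $t\ge1$, and $\psi$ vanishes for $s\notin(\alpha/2,2\beta)$. Also $\psi(t,\cdot)\to\psi_\infty\ge0$ uniformly as $t\to\infty$.

*Step 1: operators on the plane.* Let $W=\{x:x_1>0,\ \alpha/2\le s\le2\beta\}$. Choose a smooth function $\lambda$ on $\mathbb R^2\setminus\{0\}$ that depends only on the polar angle $\vartheta$, equals $s$ on $W$, and is nondecreasing for $\vartheta\in[-\pi/2,\pi]$. Let $\Psi=\psi(t,s)$ on $W$ and $\Psi=0$ elsewhere. This function is smooth away from the origin. Let $\zeta$ be smooth, equal to $0$ near the origin and to $1$ for $\|x\|\ge1$. Then

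$$F_1(x)=\zeta(x)\big(\lambda(x)Jx+\Psi(x)e_1\big)$$

is smooth on $\mathbb R^2$, and $M:=1+\sup\|\nabla F_1\|$ is finite.

Put $R=1+2\beta$ and $Q=\{x:x_1\le R,\ x_2\le R\}$. We claim that $\nabla F_1(x)$ is positive semidefinite for $x\notin Q$. Such a point has $\|x\|>1$ and $\vartheta\in(-\pi/2,\pi)$. If $x\in W$, then $t>1$, and the claim follows from Lemma 3.3 (by continuity if $x$ is on the boundary of $W$). If $x\notin W$, then

$$\langle\nabla F_1(x)v,v\rangle=\lambda'(\vartheta)\,\langle Jx,v\rangle^2/\|x\|^2\ge0.$$

Let $\Sigma=\{x:\ell_i(x)\le0,\ i=1,\dots,4\}$, where

$$\ell_1=R+1-x_1,\quad\ell_2=R+1-x_2,\quad\ell_3=\alpha x_1-1-x_2,\quad\ell_4=x_2-\beta x_1-1.$$

Its recession cone $\Sigma^\infty$ is generated by $(1,\alpha)$ and $(1,\beta)$. Take a smooth function $\gamma$ that vanishes on $(-\infty,0]$, with $0\le\gamma''\le1$ and with $\gamma''=1$ on $[1,\infty)$. The convex function $\Phi=\sum_i\gamma\circ\ell_i$ has a Lipschitz gradient that vanishes on $\Sigma$, and $\nabla^2\Phi\succeq I$ on $Q$. Hence

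$$F=F_1+M\nabla\Phi+E,\qquad G=-J+\nabla\Phi+E \tag{3.6}$$

are smooth, Lipschitz and monotone. In case (B) their Jacobians are positive definite, because that of $E$ is.

*Step 2: passage to $C$.* The set $\Sigma$ lies in $\{\ell_3\le0,\ \ell_4\le0\}$, which is a translate of $\Sigma^\infty$. Since $C^\infty$ contains two linearly independent vectors, an invertible affine change of variables lets us assume that

$$\Sigma\times\{0\}\subset C\subset\mathbb R^2\times\mathbb R^{n-2}.$$

Such a change replaces an operator $H$ by $A^{T}H(A\,\cdot+c)$ and preserves all the required properties. Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. Extend the operators by $(x,x')\mapsto(F(x),x')$ and $(x,x')\mapsto(G(x),x')$, keeping their names.

*Step 3: limits along rays.* If $y\in\Sigma$ and $v\in\mathbb R^n\setminus\Sigma^\infty$, then

$$\langle F(y+\tau v),v\rangle\to+\infty,\qquad\langle G(y+\tau v),v\rangle\to+\infty\qquad(\tau\to\infty). \tag{3.7}$$

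Indeed, if $v\notin\mathbb R^2$, the contribution of the last $n-2$ coordinates tends to $+\infty$, and that of the first two is nondecreasing. If $v\in\mathbb R^2$, some $\ell_i$ increases along the ray, so the contribution of $\nabla\Phi$ tends to $+\infty$. The other terms are bounded, since $\langle J(y+\tau v),v\rangle=\langle Jy,v\rangle$.

Next let $v=(1,\sigma)$ with $\sigma\in[\alpha,\beta]$, and let $y\in\mathbb R^2$. If $y\in\Sigma$ or $\sigma\in(\alpha,\beta)$, the ray eventually lies in $\Sigma\cap W$, where $F=F_\psi+E$ and $G=-J+E$. Since $E\to0$ along it,

$$\langle F(y+\tau v),v\rangle\to\sigma\langle Jy,v\rangle+\psi_\infty(\sigma),\qquad\langle G(y+\tau v),v\rangle\to-\langle Jy,v\rangle. \tag{3.8}$$

For large $L$, the points $y^-=(L,\alpha L-1)$ and $y^+=(L,\beta L+1)$ belong to $\Sigma$. They satisfy

$$\langle Jy^-,(1,\sigma)\rangle>0>\langle Jy^+,(1,\sigma)\rangle,\quad\forall\sigma\in[\alpha,\beta]. \tag{3.9}$$

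*Step 4: coercivity.* By (3.7)–(3.9), for every unit vector $v$ there is $\tau>0$ with $\langle F(y^-+\tau v),v\rangle>0$. This inequality persists for nearby $v$ by continuity, and for larger $\tau$ by monotonicity. Compactness of the unit sphere shows that $g$ is coercive at $y^-$. In the same way, $f$ is coercive at $y^+$.

*Step 5: $N(f,g)\subset N$.* Let $\epsilon\in N(f,g)$ and $H=F+\epsilon G$. Lemma 3.1 and continuity give a nonzero $v\in C^\infty$ with $\langle H(x),v\rangle\le0$ on $C$. By (3.7), $v\in\Sigma^\infty$, so we may take $v=(1,\sigma)$ with $\sigma\in[\alpha,\beta]$. Then (3.8) gives

$$(\sigma-\epsilon)\langle Jy^\pm,v\rangle+\psi_\infty(\sigma)\le0$$

for both signs. By (3.9), it follows that $\sigma=\epsilon$ and $\psi_\infty(\epsilon)=0$.

In case (B), this means that $\epsilon\in N$. In case (A), the point $x=(t,\epsilon t)$ lies in $\Sigma\cap W$ for large $t$, and $H(x)=\psi(t,\epsilon)e_1$ there. Since $H$ has no zero in $C$, Lemma 3.4(iii) gives $\epsilon\in N$.

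*Step 6: $N\subset N(f,g)$.* Let $\epsilon\in N$, $H=F+\epsilon G$ and $v=(1,\epsilon)\in C^\infty$. For any $x\in C$, the function $\tau\mapsto\langle H(x+\tau v),v\rangle$ is nondecreasing and depends only on the first two coordinates of $x$.

In case (A), it is negative for large $\tau$, by (3.4) and Lemma 3.4(iii). In case (B), it is strictly increasing, and its limit is $\psi_\infty(\epsilon)=0$ by (3.8). In both cases $f_\epsilon(x,x+v)=\langle H(x),v\rangle<0$, so $x$ is not a solution. $\square$

*Example 3.6.* The set $N=[1,2]\setminus\mathbb Q$ is a $G_\delta$ set. With $C=\mathbb R^2$, part (A) gives the pair announced in the introduction. Part (B) applies, for instance, to a Cantor set in $[1,2]$.

*Remark 3.7.* The gap function hypothesis of [1] does not prevent this behavior. In case (B), the bifunction $h=f_\epsilon+\frac\epsilon2\|y-x\|^2$ satisfies

$$\langle\nabla_xh(x,y)+\nabla_yh(x,y),y-x\rangle>0,\quad x\ne y,$$

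for every $\epsilon>0$. That is, it is strictly $\nabla$-monotone. By [1, Theorem 3.8], the stationary points on $C$ of the gap function $-\min_{y\in C}h(x,y)$ are the penalized solutions. This gap function therefore has a stationary point exactly when $\epsilon\notin N$.

For affine data on a polyhedron, $N(f,g)$ has finitely many components, but their number can be exponential. Our lower bound uses the tent-map approximation of the square function due to Yarotsky [12]; see [13] for its use in optimization. Exponentially many breakpoints in parametric linear programming go back to Murty [14].

**Theorem 3.8.**

- (i) *For every $n\ge4$, there are a polyhedron $C\subset\mathbb R^n$ given by $2n-3$ inequalities and coercive bifunctions $f,g$, generated by affine monotone operators, such that $N(f,g)$ has at least $2^{n-3}$ components.*
- (ii) *For any two affine operators and any polyhedron in $\mathbb R^n$ given by $k$ inequalities, $N(f,g)$ has at most $2^{O(n+k)}$ components.*

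*Proof.* (i) Let $m=n-3$ and $T(a)=\min\{2a,2-2a\}$. Define

$$\Pi=\{(w_0,\dots,w_m):w_m\ge0,\ w_i\le T(w_{i-1})\text{ for }1\le i\le m\},\qquad p(w)=w_0-\sum_{i=1}^m4^{-i}w_i.$$

Backward induction shows that $\Pi\subset[0,1]^{m+1}$. The function $d(a)=a(1-a)$ satisfies $4d(a)=2T(a)-T(a)^2$. Since $2b-b^2$ is strictly increasing on $[0,1]$, every $w\in\Pi$ satisfies

$$4d(w_{i-1})\ge w_i+d(w_i),$$

with equality exactly when $w_i=T(w_{i-1})$. Multiplying by $4^{-i}$ and summing gives

$$p(w)-w_0^2\ge4^{-m}d(w_m)\ge0.$$

Thus $p(w)=w_0^2$ if and only if $w$ is the orbit of $w_0$ under $T$ and $w_m\in\{0,1\}$. For an orbit, the last condition means that $w_0\in2^{-m}\mathbb Z$.

For $\theta\in[0,1]$ and $\eta\ge0$, let

$$c_\theta(w)=\big(w_0-\theta+\eta,\ \theta w_0-p(w)+\eta\big).$$

If $\eta=0$, $\theta>0$ and $c_\theta(w)\ge0$ for some $w\in\Pi$, then $w_0^2\le p(w)\le\theta w_0\le w_0^2$. This forces $\theta=w_0\in2^{-m}\mathbb Z$. By compactness of $\Pi$, we can therefore fix $\eta>0$ such that $c_\theta(w)\ge0$ has no solution in $\Pi$ at any of the $2^m$ midpoints $\theta=(j+\frac12)2^{-m}$. At each node $\theta=j2^{-m}$, the orbit $w^\theta$ of $\theta$ satisfies $c_\theta(w^\theta)=(\eta,\eta)$.

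On $C=\Pi\times\mathbb R^2_+$, which is given by $2m+3=2n-3$ inequalities, define

$$h_\theta\big((w,\mu),(w',\mu')\big)=\langle\mu',c_\theta(w)\rangle-\langle\mu,c_\theta(w')\rangle.$$

This bifunction is antisymmetric and affine in each argument, so it is generated by an affine monotone operator. At a node it is coercive at $(w^\theta,0)$, and hence solvable. At a midpoint it is unsolvable, because some coordinate of $c_\theta(w)$ is negative and the corresponding coordinate of $\mu'$ can be taken arbitrarily large.

Set $g=h_0$ and $f=h_1$. Both are coercive, and $f_\epsilon=(1+\epsilon)h_\theta$ with $\theta=\epsilon/(1+\epsilon)$. The midpoints correspond to $2^m$ different components of $N(f,g)$.

(ii) By the Karush–Kuhn–Tucker conditions, the penalized problem is solvable exactly when at least one of $2^k$ linear systems is feasible. In the form $Ax=b$, $x\ge0$, each system has $O(n+k)$ rows and columns, with entries affine in $\epsilon$. By Cramer's rule for basic solutions, feasibility is determined by the signs of the minors of $[A\mid b]$. Altogether these minors are $2^{O(n+k)}$ polynomials in $\epsilon$ of degree $O(n+k)$. Solvability is constant between consecutive roots of the nonzero ones. $\square$

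## 4. Application to Tikhonov Regularization

In Tikhonov regularization, $f$ is the regularizer and $g$ is only assumed to be pseudomonotone with $S_g\ne\emptyset$. Hung and Muu [3] proved solvability and convergence for strongly monotone $f$ satisfying a growth condition; see also [1, Theorem 4.1]. The exact condition differs from that of Theorem 2.6 only in that rays in the relative boundary also count.

**Theorem 4.1.** *For a continuous, strictly pseudomonotone bifunction $f$, the following are equivalent:*

- (a) *$f$ has no descending ray in $C$;*
- (b) *for every pseudomonotone $g$ with $S_g\neq\emptyset$, the set $N(f,g)$ is empty and all penalty sequences converge.*

*The limit in (b) is the unique solution of (1.2).*

*Proof.* Assume (a), fix $y_0\in S_g$, and let

$$D=\{x\in C:f(x,y)\ge0\text{ for all }y\in[y_0,x]\}.$$

For every $x\in C$, pseudomonotonicity gives $g(x,y_0)\le0$, and convexity then gives $g(x,\cdot)\le0$ on $[y_0,x]$. Hence $D$ contains every solution of a penalized problem on $C$, or on a set $C\cap B_k$ containing $y_0$.

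Suppose that $x_k\in D$, $\|x_k\|\to\infty$ and $u_k:=(x_k-y_0)/\|x_k-y_0\|\to u$. For $0\le a<b$ and large $k$, we have

$$f(y_0+au_k,y_0+bu_k)\le0.$$

Otherwise pseudomonotonicity and Lemma 2.4(i) would give $f(x_k,y_0+bu_k)<0$, contrary to $x_k\in D$. Letting $k\to\infty$ shows that $(y_0,u)$ is descending, a contradiction.

So $D$ is bounded. This excludes (2.1) for $h=f_\epsilon$ and bounds all penalty sequences. Theorem 2.2(ii) and strict pseudomonotonicity give (b) and identify the limit.

Conversely, let $S$ be a descending ray with direction $u$, and put

$$g(x,y)=\operatorname{dist}(y,S)-\operatorname{dist}(x,S).$$

Then $g$ is monotone and $S_g=S$. A solution $x$ of (1.2) would satisfy $f(x,x+u)\ge0$. This gives $f(x+u,x)<0$ and then $f(x+u,x+2u)>0$, contradicting (2.2). Thus (1.2) has no solution, and (b) fails by Theorem 2.2(ii). $\square$

*Example 4.2.* On $C=\mathbb R^2_+$, let $f$ be generated by the strictly monotone operator $G(x)=(x_2-e^{-x_1},\,x_2-x_1)$. If $u_2>0$, then $\langle G(z+\tau u),u\rangle\to+\infty$. For $u=e_1$, this quantity equals $z_2-e^{-z_1-\tau}$. The descending rays are therefore exactly those on the axis $x_2=0$. So $f$ satisfies the conditions of Theorem 2.6 but not those of Theorem 4.1.

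When $g$ is not coercive, the unsolvable parameters can accumulate at zero even though (1.2) is solvable.

*Example 4.3.* Let $N\subset(0,\beta)$ be any $G_\delta$ set, and take $\psi$ from Lemma 3.4 with $\alpha=0$. On

$$C=\{x\in\mathbb R^2:x_1\ge1,\ 0\le x_2\le\beta x_1+1\},$$

let $g$ be generated by $F_\psi$ and $f$ by $-J$. Both are monotone. With $y^+=(1,\beta+1)$ we have $f(x,y^+)\le1-x_1$, so $f$ is coercive.

For $0\le\epsilon\le\beta$, identity (3.4) shows that the solutions of $g+\epsilon f$ are exactly the points of $C$ with $s=\epsilon$ and $\psi(t,\epsilon)=0$. For $\epsilon>\beta$ and $v=(1,\sigma)\in C^\infty$,

$$\langle(F_\psi-\epsilon J)(y^++\tau v),v\rangle\to(\sigma-\epsilon)(\sigma-\beta-1)>0,$$

so the problem is solvable by Lemma 3.1. Hence $N(f,g)=N$.

The set $S_g$ is the ray $x_2=0$, and all its points solve (1.2). Taking $\beta=2$ and $N=\{1/k:k\ge1\}$ gives a solvable bilevel problem whose regularized problems are unsolvable precisely at the parameters $\epsilon_k=1/k$.

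## 5. Conclusion

For continuous, strictly pseudomonotone upper bifunctions, we have found the exact replacement for strong monotonicity in the penalty theorem of [1]: there must be no descending ray in the relative interior of $C$. For Tikhonov regularization, there must be none in $C$.

Coercivity of both bifunctions guarantees solvability for small and for large parameters. When $\dim C^\infty\ge2$, the unsolvable parameters in between can form any $G_\delta$ set, even for smooth Lipschitz monotone operators, and any compact set for strictly monotone ones. For affine operators on a polyhedron they can form exponentially many intervals. When $\dim C^\infty=1$, we have bounded the number of intervals only for monotone pairs with a strictly monotone member, and we leave the general description open.
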